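# THE OPTIMAL GAUSSIAN DRIFT: A SHORT PROOF FOR THE CLOSED FORM APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns importance sampling in which the mean of a Gaussian vector is moved to the maximizer of payoff times density. Glasserman, Heidelberger and Shahabuddin (1998) approximated the unconstrained maximizer in closed form and showed that the relative error vanishes in a small volatility limit. Their main conditions are that the payoff be smooth and positive at the origin, that its rescaled gradient there have a nonzero limit, and that the maximizer stay bounded. Their proof locates the stationary points separately in three asymptotic regimes. We prove the full theorem, under weaker hypotheses, by dividing one scalar identity by another. The argument treats all regimes at once and uses only the first order condition and the mean value theorem.

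## 1 INTRODUCTION

Many simulation problems, including the pricing of path dependent options, call for an estimate of $\alpha=E[G(Z)\mathbf 1_D(Z)]$. Here $Z$ is a standard normal vector in $\mathbf R^m$ and the payoff $G$ is nonnegative on $D$. Glasserman, Heidelberger and Shahabuddin (1999), hereafter GHS99, reduce the variance by giving $Z$ a drift $\mu$, obtained from a nonlinear optimization problem, and then stratifying. Chen, Lu, Sadowsky and Yao (1993) had studied the choice of drift for rare event probabilities. The approach was later carried to continuous time by Guasoni and Robertson (2008) and to Lévy processes by Genin and Tankov (2016). For a textbook account, see Glasserman (2004).

Glasserman, Heidelberger and Shahabuddin (1998), hereafter WSC98, obtain a closed form approximation $\tilde\mu$ by linearizing $G$ at the origin. Their Theorem 1 states that, under conditions recalled in Section 3, the relative error of $\tilde\mu$ tends to zero with a volatility parameter $\delta$. Their proof is the only earlier one we know. It distinguishes whether $G(0)$ has order $1$, order $\delta$, or order $\delta^c$ with $c>1$, and notes that other exponents can be treated similarly. In each case it finds the limiting form of all stationary points in a fixed ball, discards any spurious root, and matches the remaining root with $\tilde\mu$.

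In this paper we compare $\mu$ with $\tilde\mu$ directly, without finding the limiting form of either. The optimal payoff $G(\mu)$ satisfies exactly the quadratic equation that underlies $\tilde\mu$, except that the constant term is multiplied by a factor tending to one. The relevant root changes, in relative terms, by no more than the constant term does, whatever the size of $G(0)$. This proves the theorem.

The linearization and the first order condition are taken from GHS99 and WSC98, and WSC98 also uses the mean value theorem in its second case. Taking the payoff as a scalar unknown has a precedent in the bisection method of GHS99 for Asian options. Our contribution is the comparison of the two quadratics, which removes the case analysis.

## 2 BACKGROUND AND THE LINEARIZED PROBLEM

As a motivating example, take an arithmetic Asian call in the Black-Scholes model, with volatility $\sigma$, interest rate $r$, strike $K$, and $m$ dates spaced $\Delta=T/m$ apart. Then $D=\{G\ge 0\}$, where

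$$G(z)=e^{-rT}\Big(\frac{S_0}{m}\sum_{i=1}^m \exp\Big((r-\sigma^2/2)i\Delta+\sigma\sqrt\Delta\sum_{j\le i}z_j\Big)-K\Big).$$

The vector $z$ enters only through $\sigma z$. For small $\sigma$, therefore, $G$ is nearly linear on bounded sets and $\nabla G(0)$ has order $\sigma$. Depending on the strike, $G(0)$ may be much larger than $\sigma$, comparable to it, or much smaller. These possibilities give rise to the three cases of WSC98.

For a general payoff, the drift of GHS99 maximizes $G(z)e^{-\|z\|^2/2}$ over $D$. As in Theorem 1 of WSC98, we study the unconstrained problem

$$\max_{z\in\mathbf R^m}\; G(z)\,e^{-\|z\|^2/2}. \tag{1}$$

If $G$ has partial derivatives at a solution $\mu$, then

$$\nabla G(\mu)=G(\mu)\,\mu. \tag{2}$$

Vectors are columns, and a prime denotes transposition. Replacing $G(z)$ in (2) by $G(0)+\nabla G(0)'z$, and choosing the solution at which this linear function is positive, gives the approximation

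$$\tilde\mu=\frac{-G(0)+\sqrt{G(0)^2+4\|\nabla G(0)\|^2}}{2\|\nabla G(0)\|^2}\,\nabla G(0). \tag{3}$$

## 3 CONVERGENCE OF THE APPROXIMATE CHANGE OF MEASURE

Following WSC98, let $G(z)=\tilde G(\delta z,\delta)$ with $\tilde G$ real valued, and let $\delta\downarrow0$. In the example, $\delta=\sigma$, and $r$ and $K$ may depend on $\delta$. Write $\nabla\tilde G(x,\delta)$ for the vector of partial derivatives in $x$, so that

$$\nabla G(z)=\delta\,\nabla\tilde G(\delta z,\delta). \tag{4}$$

**Assumption 1**

**(a)** *$\nabla\tilde G(x,\delta)$ exists near $(0,0)$ and is continuous at $(0,0)$.*

**(b)** *$G(0)=\tilde G(0,\delta)>0$ for all small $\delta>0$.*

**(c)** *The vector $w=\nabla\tilde G(0,0)$ is nonzero.*

**(d)** *Problem (1) has a solution for all small $\delta>0$. Let $\mu=\mu_\delta$ be any one of them.*

**(e)** *$\delta\mu_\delta\to0$.*

**Theorem 1** *Under Assumption 1, the vector $\tilde\mu=\tilde\mu_\delta$ defined by (3) satisfies*

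$$\lim_{\delta\downarrow0}\frac{\|\tilde\mu_\delta-\mu_\delta\|}{\|\mu_\delta\|}=0.$$

**Remark 1:** This contains Theorem 1 of WSC98, which has the same conclusion and whose hypotheses imply ours item by item:

- In (a), that paper also requires $\tilde G$ and $\partial\tilde G/\partial\delta$ to be continuous at $(0,0)$.
- In (b), it also requires $\tilde G(0,\delta)$ to have exact order $\delta^c$ for some $c\ge0$.
- In (c), it requires $\|\nabla\tilde G(0,\delta)\|$ to have exact order $1$. Given (a), this is the same as $w\neq0$.
- In (d), it requires the solution to be unique, while remarking that this is inessential.
- In (e), it requires $\|\mu_\delta\|=O(1)$.

Appendix A contains the complete proof. The idea is to write each of $\mu$ and $\tilde\mu$ as a gradient divided by a payoff. The two gradients are close by continuity, and the two payoffs are close because they solve nearly the same quadratic equation.

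The theorem also makes it easy to verify that $\mu_\delta$ is bounded, given a growth condition.

**Assumption 2** *There is a constant $M$ such that $\tilde G(x,\delta)\le Me^{\|x\|^2/2}$ for all $x$ and all small $\delta>0$.*

**Proposition 1** *Let Assumption 1(a)-(d) and Assumption 2 hold. Suppose there are constants $k>0$ and $c\ge0$ such that $\tilde G(0,\delta)\ge k\delta^c$ for all small $\delta>0$. Then $\limsup_{\delta\downarrow0}\|\mu_\delta\|\le1$. In particular, Assumption 1(e) holds.*

See Appendix B for the proof. Proposition 1 of WSC98 obtains boundedness for $c=0$ under a closely related growth condition.

Finally, consider the constraint $z\in D$ with $D=\{G\ge0\}$, as in the example. The objective in (1) is positive at the origin and negative outside $D$. The constrained and unconstrained problems thus have the same solutions, and Theorem 1 applies to both.

## 4 COMPUTATIONAL ISSUES AND AN ERROR BOUND

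In a computation $\delta$ is fixed, so an explicit bound on the error is of interest. The identities in Appendix A give one that involves neither the dimension nor the size of $G(0)$.

**Proposition 2** *Let $\mu$ solve (1), and let $G$ be differentiable at every point of the segment from $0$ to $\mu$, with $G(0)>0$ and $\nabla G(0)\ne0$. Suppose that $\|\nabla G(z)-\nabla G(0)\|\le\epsilon\|\nabla G(0)\|$ on this segment, where $0\le\epsilon<1$. Then*

$$\frac{\|\tilde\mu-\mu\|}{\|\mu\|}\le\frac{3\epsilon+\epsilon^2}{1-\epsilon}.$$

This too is proved in Appendix B. To obtain a rate, suppose that Assumption 1 holds and that $\mu_\delta$ is bounded. Suppose also that $\nabla\tilde G(\cdot,\delta)$ is Lipschitz on a fixed ball about $0$, uniformly in small $\delta$. By (4), we may then take $\epsilon=O(\delta)$, so the relative error is $O(\delta)$. For comparison, the Asian option experiment in WSC98 reports relative errors of $0.0596$ at $\sigma=0.3$ and $0.00754$ at $\sigma=0.03$.

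## APPENDIX A

**Proof of Theorem 1:** Put $a=G(0)$ and $b=\nabla G(0)$. For small $\delta$, Assumption 1 and (4) ensure that $a>0$, that $b\neq0$, and that $\nabla G(z)$ exists whenever $\|z\|\le\|\mu\|$. Let $\tilde y=\big(a+\sqrt{a^2+4\|b\|^2}\big)/2$. Then $\tilde y>a$ and, by (3),

$$\tilde\mu=b/\tilde y,\qquad \tilde y(\tilde y-a)=\|b\|^2. \tag{5}$$

Now put $y=G(\mu)$ and $p=\nabla G(\mu)$. Comparing the objective in (1) at $\mu$ and at $0$ shows that $y\ge a$. Move from $0$ to $\mu$ one coordinate at a time and apply the mean value theorem to each step. This gives $y-a=q'\mu$, where each $q_i$ is the $i$th partial derivative of $G$ at a point of norm at most $\|\mu\|$. Hence, by (2),

$$\mu=p/y,\qquad y(y-a)=q'p. \tag{6}$$

Dividing the second identity in (6) by the second in (5) yields

$$\frac{y}{\tilde y}\cdot\frac{y-a}{\tilde y-a}=\rho,\qquad\text{where }\rho=\frac{q'p}{\|b\|^2}. \tag{7}$$

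The two factors on the left are nonnegative and lie on the same side of $1$. Therefore $y/\tilde y$ lies between $1$ and $\rho$.

By (4) and Assumption 1(a) and (e), the vectors $b/\delta$, $p/\delta$ and $q/\delta$ all tend to $w\neq0$. Thus $\mu\ne0$ for small $\delta$, and $\rho\to1$. It follows that $y/\tilde y\to1$, and so

$$\frac{\|\tilde\mu-\mu\|}{\|\mu\|}=\frac{\|(y/\tilde y)\,b-p\|}{\|p\|}\;\longrightarrow\;\frac{\|w-w\|}{\|w\|}=0.\qquad\square \tag{8}$$

## APPENDIX B

**Proof of Proposition 1:** For small $\delta$, the optimality of $\mu$ and Assumption 2 give

$$k\delta^c\le G(0)\le G(\mu)e^{-\|\mu\|^2/2}\le Me^{-(1-\delta^2)\|\mu\|^2/2}.$$

Hence $\|\mu\|^2=O(\ln(1/\delta))$, so $\delta\mu\to0$. Theorem 1 now applies and gives $\|\tilde\mu\|/\|\mu\|\to1$. By (5), $\|\tilde\mu\|^2=(\tilde y-a)/\tilde y<1$, and the claim follows. $\square$

**Proof of Proposition 2:** Use the notation of Appendix A, but apply the mean value theorem along the segment, so that $q=\nabla G(\theta\mu)$ for some $\theta\in[0,1]$. Equations (5)-(7) and the first equality in (8) hold as before. Both $p$ and $q$ lie within $\epsilon\|b\|$ of $b$, so $\|p\|\ge(1-\epsilon)\|b\|>0$. The identity

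$$q'p-\|b\|^2=(q-b)'b+b'(p-b)+(q-b)'(p-b)$$

gives $|y/\tilde y-1|\le|\rho-1|\le2\epsilon+\epsilon^2$. Consequently,

$$\frac{\|\tilde\mu-\mu\|}{\|\mu\|}\le\frac{|y/\tilde y-1|\,\|b\|+\|b-p\|}{\|p\|}\le\frac{3\epsilon+\epsilon^2}{1-\epsilon}.\qquad\square$$
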